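# CONVEXITY OF BALANCED ADJUSTED EMPIRICAL LIKELIHOOD REGIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Balanced adjusted empirical likelihood adds two points to the sample: one at Mahalanobis distance $s$ beyond the hypothesized mean, and its reflection in the sample mean. We ask for which $s$ the resulting confidence region is convex. Let $M$ be the largest Mahalanobis distance from an observation to the sample mean. For every sample with a nonsingular covariance matrix, the regions of all levels are convex once $s\ge 4M$. When the dimension $p$ is proportional to a large sample size $n$, and the critical value corresponds to a Hotelling radius of order one, the transition occurs at $s-M\asymp n^{1/4}$ for every such sample. The region is convex above this window, and is not convex between a constant $s_0$ and the window. If also $s\to\infty$, the region approaches the union of Hotelling's ellipsoid and a shrunken convex hull of the data. For calibrated regions with $s\to\infty$, in an independent component model with four moments, the threshold is $s\sim\sqrt p$. For normal data with $p/n\to c\in(1/2,1)$ and any fixed $s$, the probability that the calibrated region is convex and covers the mean tends to zero.

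*Key words and phrases:* Confidence region, convexity, empirical likelihood, large dimensional data, pseudo-observations.

## 1. Introduction

A main attraction of the empirical likelihood (EL) of Owen (1988, 1990) is that the data determine the shape of its confidence regions. For the mean of $x_1,\dots,x_n\in\mathbb R^p$, the region is

$$\Big\{\sum_{i=1}^n w_ix_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ -2\sum_{i=1}^n\log(nw_i)\le q\Big\}.\tag{1.1}$$

This is a linear image of a convex set of weights, so it is convex (Hall and La Scala (1990)). It also lies inside the convex hull of the data, which limits its coverage when $p/n$ is not small (Tsao (2004)).

Several modifications remove this restriction. Chen, Variyath, and Abraham (2008) added one pseudo-observation, and Chen and Huang (2013) showed that the resulting statistic increases along rays and has convex regions. Tsao and Wu (2013) enlarged the contours of (1.1) by similarity transformations, which preserves convexity. Emerson and Owen (2009) added two pseudo-observations, whose positions are governed by a distance $s$. We call their method the balanced adjusted empirical likelihood (BAEL). They used $s=1.9$, and showed that, for fixed data, the rescaled statistic tends to Hotelling's $T^2$ as $s\to\infty$.

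In growing dimension, attention has centered on the law of the statistic at the true mean. Normal limits for ordinary EL were obtained by Hjort, McKeague, and Van Keilegom (2009), by Chen, Peng, and Qin (2009) and, for sub-Gaussian data with $p=o\{(n/\log n)^{2/3}\}$, by Shen and Xu (2026). Chen, Pan, Yang, and Zhou (2015) proved that the BAEL statistic is asymptotically equivalent to $T^2$ when $p/n\to c\in(0,1)$ and $s/n^{3/2}\to\infty$. Cui, Li, Yang, and Zhou (2020) used two artificial points to treat $p\ge n$.

A confidence region, however, depends on the statistic at every candidate mean, including those aligned with single observations. The BAEL pseudo-observations move nonlinearly with the candidate, so the convexity argument for (1.1) does not apply. How far out must they be placed for the region to be convex? To our knowledge this question has not been studied.

We show that the answer is governed by $M$, the Mahalanobis distance of the farthest real observation. The condition $s\ge4M$ always suffices. In proportional dimension, at the levels relevant for inference, the pseudo-observations must overshoot $M$ by a distance of exact order $n^{1/4}$, apart from a bounded range of small $s$. Both results are deterministic. We also find the shape of the region below the threshold, and the effect on simultaneous confidence intervals.

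Section 2 states the deterministic results, and Section 3 applies them to regions of prescribed coverage. All proofs are in the Appendix.

## 2. Balanced Adjusted Empirical Likelihood Regions

Let $2\le p<n$ and $N=n+2$. Write $\bar x$ for the sample mean and $S$ for the sample covariance matrix, with divisor $n-1$. Throughout, $S$ is assumed nonsingular. Put $\|v\|_S=(v'S^{-1}v)^{1/2}$ and $M=\max_i\|x_i-\bar x\|_S$. Every sample satisfies

$$p(n-1)/n\le M^2<n.\tag{2.1}$$

Fix $s>0$. For a candidate $\mu_0\neq\bar x$, with $r=\|\mu_0-\bar x\|_S$, the pseudo-observations are

$$x_{n+1}=\mu_0+\frac sr(\mu_0-\bar x),\qquad x_{n+2}=2\bar x-x_{n+1}.$$

The BAEL statistic is

$$W(\mu_0)=-2\max\Big\{\sum_{i=1}^N\log(Nw_i):\ w_i\ge0,\ \sum_{i=1}^Nw_i=1,\ \sum_{i=1}^Nw_ix_i=\mu_0\Big\},$$

with $W(\bar x)=0$. The region with critical value $q>0$ is $\mathcal C=\{\mu_0:W(\mu_0)\le q\}$. We compare it with the sets

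$$\mathcal E(r)=\{\mu_0:\|\mu_0-\bar x\|_S\le r\},\qquad \mathcal P(\delta)=\bar x+\delta\,\mathrm{conv}\{x_1-\bar x,\dots,x_n-\bar x\}.$$

The first is Hotelling's ellipsoid $\{T^2\le nr^2\}$. The second is the convex hull of the data, rescaled about $\bar x$.

The scale of $W$ changes with $s$, so we convert $q$ into a radius. The function

$$\psi(\delta)=\max_{0\le\tau<1}\big[n\log(1+\delta\tau)+\log(1-\tau)+\log\{1+(1+2\delta)\tau\}\big]$$

is a continuous increasing bijection of $[0,\infty)$. Define the *core radius* $r_0$ by

$$2\psi(r_0/s)=q.$$

It does not depend on the data.

### 2.1. Convexity

**Theorem 1.** *For every sample and all $s,q>0$, the region $\mathcal C$ is compact, is star-shaped about $\bar x$, and contains $\mathcal E(r_0)$. If $s\ge4M$, then $\mathcal C$ is convex for every $q$.*

The next theorem is our main result. Section 3 shows that its assumption on $r_0$ holds for calibrated regions.

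**Theorem 2.** *For each $\kappa\in(0,1)$ there are positive constants $\gamma_1,\gamma_2,s_0,n_0$, depending only on $\kappa$, with the following property. If*

$$n\ge n_0,\qquad p\ge\kappa n,\qquad \kappa\le r_0\le1/\kappa,$$

*then, for every sample,*

1. *$\mathcal C$ is convex if $s\ge M+\gamma_2n^{1/4}$;*
2. *$\mathcal C$ is not convex if $s_0\le s\le M+\gamma_1n^{1/4}$.*

**Remark 1.** By (2.1), the choice $s=4\sqrt n$ gives convex regions for all data and all levels. For the stock returns in Chen et al. (2015), where $n=125$, it is enough to take $s=45$. Theorem 2 shows that the factor 4 in Theorem 1 cannot be reduced to 1. We have not determined the best factor, or the best values of $\gamma_1$ and $\gamma_2$.

**Remark 2.** The inclusion in Theorem 1 says that $W(\mu_0)\le2\psi(r/s)$. Combining the last two logarithms in $\psi$ and using $\log(1+x)\le x$ gives

$$\psi(\delta)\le\max_\tau\{N\delta\tau-(1+2\delta)\tau^2\}=\frac{N^2\delta^2}{4(1+2\delta)}.$$

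Hence $2s^2W/(n+2)^2<T^2/n$ for every sample and every $\mu_0\ne\bar x$. Chen et al. (2015, Sections 3.4 and 4) observed this inequality numerically.

### 2.2. Limiting shape

**Theorem 3.** *For all $\kappa,\varepsilon\in(0,1)$ there is a constant $n_1$ such that, if $\min(n,s)\ge n_1$ and $\kappa\le r_0\le1/\kappa$, then for every sample*

$$\mathcal E(r_0)\cup\mathcal P\{(1-\varepsilon)r_0/s\}\subset\mathcal C,$$

*and every point of $\mathcal C$ is within $\|\cdot\|_S$-distance $\varepsilon$ of $\mathcal E(r_0)\cup\mathcal P(r_0/s)$.*

The limit is the union of the two sets, and the space between them is not filled in. The polytope protrudes from the ellipsoid exactly when $s<M$, which explains the leading term in Theorem 2.

The term $n^{1/4}$ is a finer effect. Informally, when $s$ is just above $M$, the boundary keeps a bump of height of order $n^{-1/2}\log(1/\phi)$ at angle $\phi$ from the farthest observation. Its second derivative, of order $n^{-1/2}\phi^{-2}$, overcomes the curvature of the ellipsoid when $\phi$ is below $n^{-1/4}$.

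## 3. Calibrated Regions

Consider the model of Chen et al. (2015),

$$x_i=\Gamma z_i+\mu,\qquad p/n\to c\in(0,1).\tag{3.1}$$

Here $\Gamma$ is a nonsingular $p\times p$ matrix. The components of $z_1,\dots,z_n$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment $\mu_4$. Put $r_c=\{c/(1-c)\}^{1/2}$.

Let $s=s_n$ and $q=q_n$ be nonrandom. We call the regions *calibrated* if

$$\liminf_{n}\Pr\{W(\mu)\le q\}>0\quad\text{and}\quad\liminf_n\Pr\{W(\mu)\ge q\}>0.\tag{3.2}$$

For fixed $\alpha\in(0,1)$, this covers the exact $(1-\alpha)$-quantile of $W(\mu)$ and any critical values with limiting coverage $1-\alpha$.

### 3.1. Diverging $s$

**Theorem 4.** *Under (3.1) and (3.2), if $s\to\infty$, then $r_0\to r_c$, and $M/\sqrt p\to1$ in probability.*

**Corollary 1.** *Under the assumptions of Theorem 4, the following hold.*

1. *The probability that $\mathcal C$ is convex tends to 1 if $\liminf s/\sqrt p>1$, and to 0 if $\limsup s/\sqrt p<1$.*
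2. $\max_{\mu_0\in\mathcal C}\|\mu_0-\bar x\|_S=r_c\max(1,\sqrt p/s)\{1+o_p(1)\}$.
3. *Uniformly in $v\ne0$,*
$$\max_{\mu_0\in\mathcal C}v'(\mu_0-\bar x)=r_c\max\Big\{(v'Sv)^{1/2},\ \frac1s\max_iv'(x_i-\bar x)\Big\}\{1+o_p(1)\}.$$

**Remark 3.** Take normal data and a nonrandom $v$. By part 3, projecting $\mathcal C$ gives an interval for $v'\mu$ that is longer than Hotelling's by the asymptotic factor $\max\{1,(2\log n)^{1/2}/s\}$. Thus one prespecified interval agrees with Hotelling's from $s=(2\log n)^{1/2}$ onward, while the whole region does so only from $s=\sqrt p$ onward.

### 3.2. Fixed $s$

Theorem 2 does not cover $s<s_0$, a range that may contain the value 1.9. The next result treats every fixed $s$ in the case $c>1/2$, where the true mean falls outside the convex hull and an adjustment is indispensable.

**Theorem 5.** *Under (3.1) and (3.2), suppose the data are normal, $c>1/2$, and $s>0$ is fixed. Then*

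$$\Pr(\mu\in\mathcal C\text{ and }\mathcal C\text{ is convex})\to0.$$

We leave open the case of small fixed $s$ with $c\le1/2$.

## Appendix

We write $|\cdot|$ for the Euclidean norm. The first two lemmas are known, and are used only for Theorems 4 and 5.

**Lemma A.1** (Pan and Zhou (2011); Jiang (2004); Xiao and Zhou (2010))**.** *Under (3.1) with $\Gamma=I$, $\|\bar x-\mu\|_S\to r_c$ in probability. With probability tending to one, all eigenvalues of $S$ lie between two positive constants.*

**Lemma A.2** (Gordon (1988))**.** *Let $Z\in\mathbb R^{n\times p}$ and $g\in\mathbb R^n$ have i.i.d. standard normal entries. For a compact set $\mathcal T$ of unit vectors,*

$$E\min_{w\in\mathcal T}|Z'w|\ge\sqrt{p-1}-E\max_{w\in\mathcal T}g'w.$$

As in Emerson and Owen (2009) and Chen et al. (2015), we standardize the data. Let $y_i=S^{-1/2}(x_i-\bar x)$ and $\beta=S^{-1/2}(\mu_0-\bar x)=ru$, where $|u|=1$. Unmarked sums run over $i=1,\dots,n$. Then

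$$\sum y_i=0,\qquad\sum y_iy_i'=(n-1)I,\qquad\max_i|y_i|=M,$$

and the pseudo-observations are $\pm(r+s)u$. We keep the symbols $\mathcal C$ and $\mathcal E$ in these coordinates. Put $P=\mathrm{conv}\{y_i\}$, $F(\beta)=W/2$ and $K=q/2$.

The origin is interior to $P$, so any $\beta\neq0$ is interior to the augmented hull. The usual EL duality gives $F(\beta)=\max_\lambda\Phi(\lambda,\beta)$, where

$$\Phi(\lambda,\beta)=\sum\log(1+r\ell-\lambda'y_i)+\log(1-s\ell)+\log\{1+(s+2r)\ell\},\qquad\ell=\lambda'u.\tag{A.1}$$

The Hessian in $\lambda$ is negative definite, so the maximizer and $F$ are smooth in $\beta\ne0$. From now on $\lambda$ denotes the maximizer.

Let $\omega_1,\dots,\omega_n,\omega_+,\omega_-$ be the reciprocals of the arguments of the logarithms in (A.1). They are $N$ times the optimal weights. Thus they sum to $N$, and their logarithms sum to $-F$. Jensen's inequality gives $0<F\le N\log(1+r\ell)$, so $0<\ell<1/s$. Define

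$$\theta=\frac{\lambda}{1+r\ell},\qquad t=\theta'u,\qquad\eta=\frac\theta t-u,\qquad a_i=\theta'y_i.$$

Then $\eta\perp u$, $\sum a_i=0$, and

$$\omega_i^{-1}=(1+r\ell)(1-a_i),\qquad\omega_+^{-1}=(1+r\ell)\{1-(r+s)t\}.\tag{A.2}$$

In particular, $a_i<1$ and $0<t<1/(r+s)$.

Put $d=(\omega_+-\omega_-)/N\in(0,1)$ and $A=\sum\omega_i+2\omega_-=N(1-d)$. The mean constraint reads $\sum\omega_iy_i=N\{r-d(r+s)\}u$. Hence there are scalars $\rho$ and $m$ such that

$$\sum\omega_iy_i=A\rho u,\qquad r=\rho+\frac{sd}{1-d},\qquad\sum\frac{y_i}{1-a_i}=mu.\tag{A.3}$$

Here $m=(1+r\ell)A\rho$, and $(1+r\ell)A\ge\sum(1-a_i)^{-1}\ge n$. Multiplying the last equation of (A.3) by $\theta'$, we find

$$mt=\sum\frac{a_i^2}{1-a_i}>0,\qquad0<\rho\le\frac mn,\qquad\rho<r,\qquad\rho u\in P.\tag{A.4}$$

We also use the identity

$$(1-a)+\frac1{1-a}=2+\frac{a^2}{1-a}.\tag{A.5}$$

**Lemma A.3.**

(a) *$\psi\{(r-\rho)/s\}\le F(\beta)\le\psi(r/s)$. Hence $\mathcal E(r_0)\subset\mathcal C$, and $r\le r_0+\rho$ at every nonzero point of $\mathcal C$.*

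(b) *$\nabla F(\beta)=A\ell\{u+(\rho/r)\eta\}$. In particular, $0<\partial F/\partial r<N/s$.*

(c) *$\mathcal C=\{ru:|u|=1,\ 0\le r\le R(u)\}$ for a smooth function $R\ge r_0$ on the unit sphere.*

(d) *$K\le Nr_0/s$, and $\delta_1P\subset\mathcal C$ for $\delta_1=1-e^{-K/N}$. If $r_0/s$ is bounded, then*

$$\delta_1\ge\frac{r_0}{r_0+s}-O\Big(\frac{\log n}n\Big).$$

**Proof.** (a) For the upper bound, apply Jensen's inequality to the sum in (A.1) and put $\tau=s\ell$. For the lower bound, let $\delta=(r-\rho)/s=d/(1-d)$. For each $\tau\in[0,1)$,

$$\sum\omega_i(1+\delta\tau)+\omega_+(1-\tau)+\omega_-\{1+(1+2\delta)\tau\}=N+\tau(\delta A-Nd)=N.$$

The logarithms of the $N$ summands therefore have a nonpositive sum. This says that $\psi(\delta)\le F$.

(b) Differentiate (A.1) in $\beta$ with $\lambda$ fixed. Since $\nabla r=u$ and $\nabla\ell=\ell\eta/r$, we get $\nabla F=A\ell u+(A-Nds/r)\ell\eta$. By (A.3), $A-Nds/r=A\rho/r$.

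(c) By (a), $F$ is continuous at 0, and $\mathcal C$ is bounded because $\rho\le M$. Now use (b) and the implicit function theorem.

(d) Mix the uniform weights on the $N$ points with any probability vector $\pi$ on the data, in proportions $1-\delta_1$ and $\delta_1$. The mean is $\delta_1\sum\pi_iy_i$, and every weight is at least $e^{-K/N}/N$. Thus $\delta_1P\subset\mathcal C$. The other claims follow from

$$n\log(1+\delta)-\log N\le\psi(\delta)\le N\log(1+\delta).$$

The upper bound is Jensen's inequality. For the lower bound, take $\tau=1-1/N$ and use $\log\{1+(1+2\delta)\tau\}\ge\log(1+\delta\tau)\ge\tau\log(1+\delta)$. ∎

The next lemma controls the multiplier through any linear functional that is not too large on the data.

**Lemma A.4.** *Let $\xi'u=1$ and $H=\max_i\xi'y_i$.*

(a) *$m(1-Ht)\le n|\xi|^2/H$.*

(b) *If $H<r+s$, then $\rho\le m/n\le4|\xi|^2/(r+s-H)$.*

(c) *If $Ht\le1$, and in particular if $H<r+s$, then $1+|\eta|^2\le4|\xi|^2(2+n|\xi|^2/s^2)$.*

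**Proof.** For $a<1$ and $b\le1$,

$$\frac{a(b-a)}{1-a}=2-b-(1-a)-\frac{1-b}{1-a}\le(1-\sqrt{1-b})^2\le b^2.\tag{A.6}$$

Note that $H>0$. Let $0<h\le1/H$ and $b_i=h\xi'y_i$. By (A.3) and $\sum a_i=\sum b_i=0$,

$$m(h-t)=\sum\frac{b_i-a_i}{1-a_i}=\sum\frac{a_i(b_i-a_i)}{1-a_i}\le\sum b_i^2\le nh^2|\xi|^2.\tag{A.7}$$

The choice $h=1/H$ gives (a). The choice $h=2/(r+s+H)$, with $t<1/(r+s)$, gives (b).

For (c), take $h=t$, so that the left side of (A.7) vanishes. Put $B=\sum b_i^2=(n-1)t^2|\xi|^2$ and $\mathcal I=\{i:|a_i|>2|b_i|\}$. Then

$$\frac12\sum_{i\in\mathcal I}\frac{a_i^2}{1-a_i}\le\sum_{i\in\mathcal I}\frac{a_i(a_i-b_i)}{1-a_i}=\sum_{i\notin\mathcal I}\frac{a_i(b_i-a_i)}{1-a_i}\le B.$$

By (A.5), $1-a_i\le2+2B$ on $\mathcal I$. Hence $\sum a_i^2\le2B(2+2B)+4B=4B(2+B)$. Since $\sum a_i^2=(n-1)t^2(1+|\eta|^2)$ and $t<1/s$, part (c) follows. ∎

**Lemma A.5.** *Let $\Lambda=(n-1)t/\{m(1-\max_ia_i)^2\}$. Then $\mathcal C$ is convex if, at each of its boundary points,*

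$$\rho\,(1-\Lambda^{-1}+\Lambda|\eta|^2)\le r.\tag{A.8}$$

**Proof.** Fix a boundary point $ru$ and a unit vector $v\perp u$. Let $u(\phi)=u\cos\phi+v\sin\phi$ and $R(\phi)=R(u(\phi))$. Dots denote derivatives at $\phi=0$. Any two points lie in a plane through the origin. By the curvature formula in polar coordinates, it therefore suffices to prove $\ddot R\le r+2\dot R^2/r$.

Put $e=\eta'v$, $g=1/\Lambda$ and

$$\xi(\phi)=u(\phi)+(\eta-ev)+\{e-(1-g)\phi\}(v\cos\phi-u\sin\phi).$$

Then $\ell\xi(0)=\lambda$, $\xi(\phi)'u(\phi)=1$, $\dot\xi=gv-eu$ and $u'\ddot\xi=1-2g$.

The function $\phi\mapsto\Phi(\ell\xi(\phi),R(\phi)u(\phi))$ is at most $K$, with equality at 0. Its first derivative there vanishes, so $\dot R=\rho u'\dot\xi$. Its second derivative is nonpositive, so

$$\ddot R\le\rho(1-2g)+\frac\ell A\sum\omega_i^2(y_i'\dot\xi-\dot R)^2+\frac{4\ell\omega_-^2}A\dot R^2.\tag{A.9}$$

Since $A\ge2\omega_-$ and $\omega_-\le1/(2r\ell)$, the last term is at most $\dot R^2/r$. Let $\omega^*=\max_{i\le n}\omega_i$. As $\sum\omega_iy_i'\dot\xi=A\dot R$ and $\sum\omega_i\le A$,

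$$\sum\omega_i(y_i'\dot\xi-\dot R)^2\le\sum\omega_i(y_i'\dot\xi)^2\le\omega^*(n-1)(g^2+e^2).$$

By (A.2), $\ell(\omega^*)^2(n-1)/A=\rho\Lambda$. Thus (A.9) gives $\ddot R\le\rho(1-\Lambda^{-1}+\Lambda e^2)+\dot R^2/r$, and (A.8) finishes the proof. ∎

**Proof of Theorem 1.** The first statement is in Lemma A.3. Suppose $s\ge4M$, so that $Mt<1/4$. Put $X=M|\theta|$, so that $|a_i|\le X$.

By (A.3), the matrix $Q=\sum y_iy_i'/(1-a_i)$ satisfies $Q\theta=mu$. If $X<1$, the eigenvalues of $(1-X^2)Q/(n-1)$ lie in $[1-X,1+X]$. As in Kantorovich's inequality, $\theta$ is then within $X|\theta|$ of the line through $u$. That is,

$$t|\eta|\le X|\theta|,\qquad\text{and hence}\qquad X\sqrt{1-X^2}\le Mt<\tfrac14.$$

So $X$ never equals $1/3$. Along each ray $X$ is continuous, and it tends to 0 as $r\to\infty$, by Lemma A.4(c) with $\xi=u$. Therefore $X<1/3$ everywhere.

By (A.4), $mt\ge(n-1)|\theta|^2/(1+X)$. Consequently

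$$\Lambda|\eta|\le\frac{1+X}{(1-X)^2}\cdot\frac{t^2|\eta|}{|\theta|^2}\le\frac{3tX}{|\theta|}=3Mt<1.$$

The left side of (A.8) is thus at most $\rho$, which is less than $r$. ∎

We prove Theorem 3 next, since it is used for Theorem 2.

**Proof of Theorem 3.** Limits are taken as $\min(n,s)\to\infty$, uniformly in the sample and in $r_0\in[\kappa,1/\kappa]$. Put $\delta=r_0/s$, which tends to 0.

If $s\ge2M$, then $\delta P\subset\mathcal E(r_0)$. Lemmas A.3(a) and A.4(b), with $\xi=u$, give $r_0\le R\le r_0+8/s$, and we are done.

Suppose $s<2M$, so that $N\delta\ge\kappa\sqrt n/2$. The inner inclusion follows from Lemma A.3(a) and (d). Put

$$\delta_2=\delta+(8\delta/N)^{1/2}=\delta\{1+o(1)\},\qquad r_1=\frac{s\delta_2}{1-\delta_2}=r_0+o(1).$$

It remains to treat points $\beta=ru\in\mathcal C$ with $r>r_1+\delta^{1/4}$.

For each of the $N$ indices let $h_j=\sqrt{\omega_j}-1$, so that $\omega_j-1=h_j^2+2h_j$. Since $h_j^2\le\omega_j-1-\log\omega_j$, these $N$ squares sum to at most $F\le N\delta$. Let $k=N^{-1}\sum_{i\le n}h_i^2$. Then

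$$d\le N^{-1}\{h_+^2+2(h_+-h_-)\}\le\delta_2-k.$$

With $f=r-d(r+s)$, the mean constraint becomes

$$fu=N^{-1}\sum(h_i^2+2h_i)y_i=ky+\zeta,\qquad\text{where }y\in P\text{ and }|\zeta|\le2\sqrt\delta.$$

As $r>r_1$, we have $r+s<r/\delta_2$, and so $f\ge r(1-d/\delta_2)\ge rk/\delta_2$. Also $f\ge(1-\delta_2)(r-r_1)$, so $r/f=O(\delta^{-1/4})$. Hence

$$\beta=(rk/f)y+(r/f)\zeta$$

lies within $O(\delta^{1/4})$ of $\delta_2P$. Finally, every point of $\delta_2P$ is within $(\delta_2-\delta)M\le\sqrt{8\delta}$ of $\delta P$. ∎

**Proof of Theorem 2.** The letter $C$ denotes positive constants depending only on $\kappa$, and $n$ is taken large. By (2.1), $\sqrt n/C\le M\le\sqrt n$. Relabel so that $|y_1|=M$, and put $u_0=y_1/M$ and $R_0=R(u_0)$.

*Step 1 (convexity).* Let $s\ge M+\gamma_2n^{1/4}$. At any boundary point, Lemma A.4 with $\xi=u$ gives

$$\rho\le\frac4{\gamma_2n^{1/4}},\qquad mt\le\frac{4n}{s(s-M)}\le\frac{Cn^{1/4}}{\gamma_2},\qquad|\eta|\le C.$$

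By (A.4) and (A.5), $(1-a_i)^{-1}\le2+mt$. Since $\rho\le m/n$,

$$\rho\Lambda\le t(2+mt)^2\le C(n^{-1/2}+\gamma_2^{-2}).$$

For large $\gamma_2$ and $n$, the left side of (A.8) is below $\kappa\le r$. This proves part 1.

*Step 2 (nonconvexity for $s_0\le s\le M-Ln^{1/4}$).* Here $s_0,L\ge1$ are constants to be chosen.

The set $\{v\perp y_1:\max_i|y_i'v|\le1\}$ is a bounded polytope of dimension $p-1$. At a vertex, at least $p-1$ of the numbers $|y_i'v|$ equal 1, so $(n-1)|v|^2\ge p-1$. Normalizing gives a unit vector $v\perp u_0$ with $\max_i|y_i'v|\le C$. Write $u(\phi)=u_0\cos\phi+v\sin\phi$.

Put $\Delta=1-s/M\ge Ln^{-1/4}$ and $\phi=\sqrt\Delta/4$. By Lemma A.3(d),

$$R_0\ge\delta_1M\ge r_0(1+\Delta)-Cn^{-1/2}\log n\ge r_0(1+\Delta/2)\ge\frac{r_0}{\cos2\phi}.$$

So $\mathcal C$ contains both $r_0u_0/\cos2\phi$ and $r_0u(2\phi)$. The segment joining them passes through $r_0u(\phi)/\cos\phi$. If $\mathcal C$ is convex, it follows that

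$$R(u(\phi))-r_0\ge r_0\phi^2/2\ge\kappa\Delta/32.\tag{A.10}$$

Considering $s\le M/2$ and $s>M/2$ separately, we find $s\Delta^2\ge\min(s_0/4,L^2/C)$. This can be made as large as we wish. At the boundary point in direction $u(\phi)$, take $\xi=v/\sin\phi$. Then $|\xi|^2\le C/\Delta$ and $H\le C/\sqrt\Delta\le s/2$. Lemmas A.3(a) and A.4(b) give

$$R(u(\phi))-r_0\le\frac{C}{s\Delta}.$$

This contradicts (A.10) when $s_0$ and $L$ are large. We fix such $s_0$ and $L$, depending only on $\kappa$.

*Step 3 (the multiplier at the tip).* From now on $M-Ln^{1/4}\le s\le M+\gamma_1n^{1/4}$, where $\gamma_1\le1$ is to be chosen and $n\ge\gamma_1^{-4}$. The constants $C$ do not depend on $\gamma_1$. In Steps 3 and 4, the quantities $\theta,t,\ell,a_i,\rho,d$ refer to the boundary point $R_0u_0$.

Theorem 3 gives $R_0\le C$. For $\xi=u_0$ we have $H=M$ and $Ht=a_1<1$, so Lemma A.4(c) gives $\sum a_i^2\le C$. We claim that

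$$1-a_1\le C\gamma_1n^{-1/4}.\tag{A.11}$$

If $\rho\ge r_0/2$, Lemma A.4(a) gives $1-a_1\le1/(M\rho)\le Cn^{-1/2}$. Otherwise (A.3) gives $sd/(1-d)\ge r_0/2$, whence $\omega_+\ge Nd\ge\sqrt n/C$. Then, by (A.2),

$$1-a_1=\{1-(R_0+s)t\}+(R_0+s-M)t\le Cn^{-1/2}+C\gamma_1n^{-1/4}.$$

In both cases (A.11) holds.

*Step 4 (the statistic rises away from the tip).* Let $J=\{i:a_i>1/2\text{ or }y_i'u_0>M/2\}$. This set contains 1, and has at most $4\sum a_i^2+4n/M^2\le C$ elements. As $p\ge\kappa n$, there is a unit vector $v$ orthogonal to $\theta$ and to every $y_i$ with $i\in J$. Put

$$\phi=\frac{8Ln^{1/4}}M,\qquad u_1=u_0\cos\phi+v\sin\phi,\qquad\vartheta=(1-h)\theta+\frac v{4M}.$$

Choose $h$ so that $\vartheta'u_1=t$. Explicitly, $1-h=\{1-\sin\phi/(4a_1)\}/\cos\phi$, so $h=\phi/4+O(n^{-1/2})$.

Evaluate (A.1) at the point $R_0u_1$ and the multiplier $(1+R_0\ell)\vartheta$. The values of $r$ and $\ell$ are unchanged, and therefore

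$$F(R_0u_1)-K\ge\sum\log\Big(1+\frac{e_i}{1-a_i}\Big),\qquad e_i=ha_i-\frac{v'y_i}{4M}.$$

Here $\sum e_i=0$ and $\sum e_i^2\le C$. We bound the terms in three groups; the bounds also show that all arguments are positive.

* For $i=1$, the argument is at least $ha_1/(1-a_1)\ge1/(C\gamma_1)$, by (A.11).
* For the other $i\in J$, it is at least $1-h$.
* For $i\notin J$, we have $1-a_i\ge1/2$ and $e_i/(1-a_i)\ge-h-1/2\ge-0.6$. Since $\log(1+x)\ge x-x^2$ for $x\ge-0.6$, these terms sum to at least
$$-\sum_{i\in J}e_i-2\sum|a_ie_i|-4\sum e_i^2\ge-C.$$

Altogether,

$$F(R_0u_1)-K\ge\log(1/\gamma_1)-C.\tag{A.12}$$

*Step 5 (convexity forbids this rise).* Let $R_1=R(u_1)$, and let $\rho_1,\eta_1$ refer to the boundary point $R_1u_1$. By the choice of $J$ and $v$, $(u_0+v/2)'y_i\le M$ for every $i$. Take

$$\xi=\frac{u_0+v/2}{\cos\phi+\frac12\sin\phi}.$$

Then $\xi'u_1=1$, $|\xi|\le2$, and $H\le M(1-\phi/4)\le s-Ln^{1/4}$. Lemma A.4 gives $\rho_1\le Cn^{-1/4}$ and $|\eta_1|\le C$.

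Suppose $\mathcal C$ is convex. Then $\nabla F(R_1u_1)'(R_0u_0-R_1u_1)\le0$. By Lemma A.3(b) and $\eta_1\perp u_1$,

$$R_0\cos\phi-R_1\le\frac{\rho_1}{R_1}R_0|\eta_1|\sin\phi\le Cn^{-1/2}.$$

Since $\phi^2\le Cn^{-1/2}$, we get $R_0-R_1\le Cn^{-1/2}$. The bound $0<\partial F/\partial r<N/s\le C\sqrt n$ now yields $F(R_0u_1)-K\le C$. This contradicts (A.12) when $\gamma_1$ is small, and part 2 follows. ∎

**Proof of Theorem 4.** By affine invariance, take $\Gamma=I$ and $\mu=0$. Let $Z$ be the $n\times p$ data matrix, with columns $Z_1,\dots,Z_p$. Let $\beta^*=-S^{-1/2}\bar z$ be the standardized true mean, so that $|\beta^*|\to r_c$ in probability.

For a probability vector $\pi$, put $w=(1-\delta)\mathbf 1/n+\delta\pi$. Then $\delta\sum\pi_iy_i-\beta^*=S^{-1/2}Z'w$. Also $|w|\ge n^{-1/2}$, because the coordinates of $w$ sum to 1. Let $\mathcal T_\delta$ be the set of all the vectors $w/|w|$. By Lemma A.1, with probability tending to one,

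$$\mathrm{dist}(\beta^*,\delta P)\ge\frac1{C\sqrt n}\min_{w\in\mathcal T_\delta}|Z'w|.\tag{A.13}$$

*Step 1 (upper bound for $r_0$).* By Lemma A.3(a), $W(\mu)\ge q$ implies $|\beta^*|\ge r_0$. So (3.2) gives $\limsup r_0\le r_c$. This step holds for any $s$.

*Step 2 (lower bound for $r_0$).* Suppose $r_0\le r^-<r_c$ along a subsequence. Raising $q$ can only increase the coverage, so we may assume $r_0=r^->0$. Put $\delta=r_0/s\to0$. By Theorem 3, $\beta^*$ is within $o(1)$ of $\delta P$ with probability bounded away from zero. We contradict this by a version of the small-ball argument of Koltchinskii and Mendelson (2015).

For a unit vector $w$, Hölder's inequality gives $E|Z_1'w|\ge(3+\mu_4)^{-1/2}$. Let $g=p^{-1/2}\sum_j\sigma_jZ_j$, with independent random signs $\sigma_j$. The symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give

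$$E\sup_{w\in\mathcal T_\delta}\Big|\sum_{j=1}^p\big(|Z_j'w|-E|Z_j'w|\big)\Big|\le4\sqrt p\,E\sup_{w\in\mathcal T_\delta}|g'w|.\tag{A.14}$$

The coordinates of $g$ are uncorrelated, with variance 1 and fourth moment at most $3+\mu_4$. Each $w\in\mathcal T_\delta$ equals $b\mathbf 1/\sqrt n+\tilde w$, where $0\le b\le1$, $|\tilde w|\le1$ and $\sum|\tilde w_i|\le\delta\sqrt n$. Splitting the coordinates of $g$ at $|g_i|=\delta^{-1/2}$ gives

$$|g'\tilde w|\le\sqrt{\delta n}+\Big(\delta\sum g_i^4\Big)^{1/2}.$$

So (A.14) is at most $4\sqrt p(1+C\sqrt{\delta n})=o(p)$. Since $|Z'w|\ge p^{-1/2}\sum_j|Z_j'w|$, the right side of (A.13) exceeds a positive constant with probability tending to one. This is the required contradiction.

*Step 3 (the value of $M$).* For nonrandom symmetric $p\times p$ matrices $B$ of spectral norm at most 1, and each $\varepsilon>0$,

$$\sup_B\Pr(|z_1'Bz_1-\mathrm{tr}B|>\varepsilon n)=o(1/n).\tag{A.15}$$

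Indeed, the off-diagonal part has fourth moment $O(n^2)$. For the diagonal part, split each $z_{1j}^2-1$ into a bounded centered variable and a centered variable of arbitrarily small variance. Use the fourth moment for the first sum and Chebyshev's inequality for the second.

Let $V=(n-1)S$. Let $V_i$ and $\bar z_{(i)}$ be the centered sum-of-squares matrix and the mean computed without $z_i$. Put $Q=V+n\varepsilon I$, $Q_i=V_i+n\varepsilon I$ and $\nu=1-1/n$. The Sherman–Morrison formula gives $|\mathrm{tr}Q_i^{-1}-\mathrm{tr}Q^{-1}|\le1/(n\varepsilon)$ and

$$h_i:=(z_i-\bar z)'Q^{-1}(z_i-\bar z)=\frac{\nu^2D_i}{1+\nu D_i},\qquad D_i=(z_i-\bar z_{(i)})'Q_i^{-1}(z_i-\bar z_{(i)}).$$

By (A.15), $\max_i\big||z_i|^2-p\big|=o_p(n)$, and hence $\max_i|\bar z_{(i)}|=O_p(1)$. Applying (A.15) conditionally, with $B=n\varepsilon Q_i^{-1}$, now gives $\max_i|D_i-\mathrm{tr}Q^{-1}|=o_p(1)$.

Thus the $h_i$ differ from one another by $o_p(1)$, uniformly. Their sum is $\mathrm{tr}(VQ^{-1})\le p$, so $\max_ih_i\le p/n+o_p(1)$. By Lemma A.1, $M^2\le(1+C\varepsilon)n\max_ih_i$ with probability tending to one. As $\varepsilon$ is arbitrary, this and (2.1) complete the proof. ∎

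**Proof of Corollary 1.** By Theorem 4, Theorems 2 and 3 apply with a fixed $\kappa$. Part 1 follows because $M+O(n^{1/4})=\sqrt p\{1+o_p(1)\}$. Parts 2 and 3 follow by maximizing the norm, or a linear function, over the inner and outer sets in Theorem 3. ∎

**Proof of Theorem 5.** We keep the notation used for Theorem 4. Choose $\varepsilon>0$ with $(1+\varepsilon)^2<2c$.

Each $w\in\mathcal T_{1+\varepsilon}$ equals $\tilde w-b\mathbf 1/\sqrt n$, where $0\le b\le\varepsilon$ and $\tilde w$ is a nonnegative vector of norm at most $1+\varepsilon$. For a standard normal vector $g$, it follows that

$$E\max_{w\in\mathcal T_{1+\varepsilon}}g'w\le(1+\varepsilon)\sqrt{n/2}+\varepsilon.$$

The minimum in Lemma A.2 is a 1-Lipschitz function of $Z$, so its variance is at most 1. By that lemma and (A.13), there is a constant $c_1>0$ such that, with probability tending to one,

$$\mathrm{dist}\{\beta^*,(1+\varepsilon)P\}\ge c_1,\qquad|\beta^*|\le C,\qquad\min_i|y_i|\ge\sqrt n/C.\tag{A.16}$$

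The last two bounds come from Lemma A.1 and (A.15).

By Lemma A.3(a) and (A.4), every point of $\mathcal C$ is within $r_0$ of $P$. Hence (3.2) forces $\liminf r_0\ge c_1$. Step 1 above gives $\limsup r_0\le r_c$. By Lemma A.3(d), $\delta_1$ is bounded away from zero.

Suppose that (A.16) holds, that $\beta^*\in\mathcal C$, and that $\mathcal C$ is convex. By separation, there are a vector $\xi$ and an index $j$ with

$$\max_i\xi'y_i=\xi'y_j=1,\qquad\xi'\beta^*>1+\varepsilon.$$

With $\tau=n^{-1/4}$, the point $\beta=(1-\tau)\beta^*+\tau\delta_1y_j$ belongs to $\mathcal C$, and its norm satisfies $r\ge n^{1/4}/C$. At this point $\rho u\in P$ and $\rho\ge r-r_0$. Therefore

$$1\ge\frac\rho r\,\xi'\beta\ge\Big(1-\frac{r_0}r\Big)(1-\tau)(1+\varepsilon),$$

which is false for large $n$. ∎
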